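\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dpop}{d_{\mathrm{pop}}}
\newcommand{\dlist}{d_{\mathrm{list}}}
\newcommand{\pair}{\textsc{Pair}}

\title{Identification and Near-Optimal Estimation of Markov Chain\\ Choice Models from Two Transactions per Customer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
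We determine when panel data identify the Markov chain (MC) choice model and how much data estimation requires. A family of assortments identifies every positive MC from panel data if and only if every two products are offered together and each is offered without the other. In that case, two transactions per customer suffice. For $n$ products we find the exact minimum number of assortments, which is $\log_2 n+\frac12\log_2\log_2 n+O(1)$, compared with $n+1$ for anonymous transactions. We then give a polynomial-time estimator that works on every identifying family. For chains with bounded substitution, it predicts the choice distributions of all $2^n$ assortments to error $\ep$ from $O(\log(1/\ep))$ random assortments and $n\ep^{-2}\,\mathrm{polylog}(1/\ep)$ customers, although the model has $n^2$ parameters. With $n$ times as many customers, it learns the distribution of preference lists, on which personalized predictions depend. The number of assortments is optimal up to a constant factor. Both sample sizes are optimal up to $\mathrm{polylog}(1/\ep)$, even for a seller who sees each customer's entire list. Without customer identities, the two tasks require $\Omega(n)$ assortments and $\Omega(n^2/\ep^2)$ and $\Omega(n^3/\ep^2)$ transactions, respectively.
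\end{abstract}

\section{Introduction}

The Markov chain (MC) choice model \cite{BGG16} describes flexible substitution patterns while keeping assortment optimization tractable. The price is paid in estimation. A model on $n$ products has $n^2$ parameters, and the sales shares of one assortment supply at most $n$ numbers. A seller who records only anonymous transactions must therefore try many assortments.

Many sellers also know which transactions belong to the same customer. Akcay, Berbeglia, and Lin \cite{ABL26} recently introduced the study of MC with such \emph{panel data}, in which a customer keeps one preference list across transactions. They exhibited a two-product chain that panel data recover and anonymous data do not. They also designed expectation-maximization (EM) algorithms that benefit from customer identities in experiments. Their work asks when panel data improve estimation for the whole population, but it gives no general identification or sample-size guarantee for MC. We split that question in two. The first part concerns unlimited data.
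\begin{center}
\emph{Which families of assortments identify an MC from panel data,\\ and how long must the customer histories be?}
\end{center}
An identified model may still be expensive to estimate, and the panel likelihood is nonconcave and \#P-hard to evaluate \cite{ABL26}. This leads to the second part.
\begin{center}
\emph{How many customers does an efficient estimator need,\\ with and without customer identities?}
\end{center}

\subsection{Our Results}

Call a family of assortments \emph{covering} if every two products appear together in some member. Call it \emph{separating} if, for all distinct products $i$ and $j$, some member contains $j$ but not $i$.
\begin{itemize}
\item We characterize identification (Theorem~\ref{thm:id}). If a family is covering and separating, two transactions per customer recover the parameters by linear algebra. Otherwise, some chains with positive parameters cannot be distinguished even when every customer faces every assortment in the family. This gives the exact minimum number of assortments (Corollary~\ref{cor:min}). For $1000$ products, it is $13$ with customer identities and $1001$ without them.

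\item We show that every identifying family supports efficient estimation (Theorem~\ref{thm:est}). Our algorithm \pair{} uses two transactions per customer, runs in polynomial time, and outputs an MC. It applies to chains with substitution bounded by a parameter $\kappa$ (Section~\ref{sec:err}). With $m$ assortments, it needs $n/\ep^2$ customers for population predictions and $n^2/\ep^2$ for the preference distribution, up to factors polynomial in $\kappa$, $m$, and $\log(1/\ep)$. For a random family, $m$ can be independent of $n$ (Corollary~\ref{cor:rand}).

\item We prove lower bounds that match these guarantees and separate them from what anonymous data allow (Theorems~\ref{thm:lbs} and~\ref{thm:lba}). For fixed $\kappa$ and $\ep$, a second linked transaction reduces the number of customers by a factor $\Omega(n)$. All further transactions together save only a constant factor.
\end{itemize}

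\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & anonymous & two transactions per customer\\
\hline
assortments for exact identification & $n+1$ & $\min\{m:\binom{m}{\lfloor m/2\rfloor+1}\ge n\}$\\
assortments for error $\ep$ & $\Theta(n)$ & $\Theta(\log\min\{n,1/\ep\})$\\
customers for population predictions & $\Omega(n^2/\ep^2)$ & $\tilde\Theta(n/\ep^2)$\\
customers for the preference distribution & $\Omega(n^3/\ep^2)$ & $\tilde\Theta(n^2/\ep^2)$\\
\hline
\end{tabular}
\caption{The last three rows are for fixed $\kappa\ge4$ and sufficiently small $\ep$. The tilde hides only powers of $\log(1/\ep)$. The lower bounds in the right column hold for histories of any length.}
\end{table}

\subsection{Related Literature}

\subsubsection{Identification and Estimation of the MC Choice Model}
Blanchet, Gallego, and Goyal \cite{BGG16} identify an MC from $n+1$ assortments. Gupta and Hsu \cite{GH20} use $O(n^2)$ assortments of sizes as small as two and three. They compute the probabilities of reaching each member of an assortment $T$ from a product $i$ by comparing $T$ with $T\cup\{i\}$, and then solve linear equations. We follow their idea of passing through these probabilities. Panel data provide them for many products $i$ at once. EM algorithms appear in \cite{ST18} for anonymous data and in \cite{ABL26} for panel data, and online learning is studied in \cite{LLHS25}.

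\subsubsection{Choice Modeling with Repeated Observations}
Jagabathula and Vulcano \cite{JV18} represent customer histories by partial orders. Berry, Levinsohn, and Pakes \cite{BLP04} use reported second choices to estimate substitution. In our setting, neither the first nor the second choice need be observed. Chambers, Masatlioglu, and Turansick \cite{CMT24} study joint choice distributions axiomatically. Aiyer and Shao \cite{AS26} ask how many repeated comparisons are needed to rank alternatives under a heterogeneous logit model.

\subsubsection{Experimental Assortments}
Yu, Ma, and Zhao \cite{YMZ26} use the full assortment and a separating family of size $O(\log n)$ to identify the nests of a nested logit model. They note that this design is too small to identify an MC. Theorem~\ref{thm:id} shows that the same design does identify an MC once transactions are linked in pairs. Accuracy on all assortments simultaneously is studied for the multinomial logit (MNL) model in \cite{CGK26}.

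\subsection{Organization}
Section~\ref{sec:pre} defines the model and the error measures. Section~\ref{sec:id} characterizes identification. Section~\ref{sec:est} describes and analyzes \pair{}, and Section~\ref{sec:con} concludes. The lower bounds are in Appendix~\ref{sec:lb}.

\section{Preliminaries}\label{sec:pre}

There are $n\ge2$ products, forming the set $[n]$, and $0$ is the no-purchase option. We write $S_+=S\cup\{0\}$ and use $\TV$ for total variation distance. Running times count arithmetic operations. From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{The MC Choice Model with Panel Data}
A \emph{chain} $M=(\lambda,\rho)$ has an initial distribution $\lambda$ on $[n]_+$ and transition probabilities $\rho_{ij}$ for $i\in[n]$ and $j\in[n]_+$. The walk ends at $0$. Self-loops do not affect choices, so we require $\rho_{ii}=0$. Distributions are row vectors, and $\lambda^\circ,\rho^\circ$ are the restrictions of $\lambda,\rho$ to $[n]$. A chain is \emph{nondegenerate} if $\lambda_i>0$ and $\rho_{i0}>0$ for all $i\in[n]$. It is \emph{positive} if every parameter other than the $\rho_{ii}$ is positive.

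Each customer draws one walk, independently of other customers. Her \emph{preference list} consists of the products she visits, in order of first visit. From an assortment $S$ she chooses $X_S$, the first state of $S_+$ on her walk. As in \cite{ABL26}, the same walk governs all her transactions. Define
\[
\pi(j,S)=\Pr[X_S=j],\qquad J_{S,T}(i,k)=\Pr[X_S=i,\ X_T=k].
\]
Let $\cS$ be a family of $m$ assortments. With unlimited data, anonymous transactions reveal $\pi(\cdot,S)$ for $S\in\cS$. Two transactions per customer reveal $J_{S,T}$ for $S,T\in\cS$. The \emph{complete panel} reveals the joint law of $(X_S)_{S\in\cS}$, and hence the law of every history on $\cS$.

\subsection{Error Measures and Bounded Substitution}\label{sec:err}
For an estimate $\hat M$ of $M$, let
\[
\dpop(\hat M,M)=\max_{S\subseteq[n]}\TV\big(\hat\pi(\cdot,S),\pi(\cdot,S)\big),
\]
and let $\dlist(\hat M,M)$ be the total variation distance between the two laws $\hat P,P$ of the preference list.

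The first measure controls population-level decisions. If revenues lie in $[0,1]$, an optimal assortment for $\hat M$ loses at most $2\dpop$ under $M$. The second controls personalized predictions. Let $\cD$ be a customer's history on any fixed sequence of assortments. By the triangle inequality,
\[
\sum_{\cD}P(\cD)\,\TV\big(\hat P(\cdot\mid\cD),P(\cdot\mid\cD)\big)
\le \dlist+\frac12\sum_{\cD}|\hat P(\cD)-P(\cD)|\le2\dlist .
\]
So, on average over histories, the conditional choice probabilities are accurate on all assortments.

For $\kappa\ge2$, let $\cM_n(\kappa)$ be the class of nondegenerate chains satisfying
\begin{equation}\label{eq:class}
\rho_{i0}\ge1/\kappa\quad\text{and}\quad \pi(i,\{i\})\le\kappa\,\pi(i,[n])\qquad\forall i\in[n].
\end{equation}
Thus a customer who misses a product leaves with probability at least $1/\kappa$, and removing all competitors multiplies a product's sales by at most $\kappa$. The class contains every MNL whose no-purchase share under $[n]$ is at least $1/\kappa$. It imposes no rank or sparsity condition and allows arbitrarily uneven market shares.

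\section{Identification with Panel Data}\label{sec:id}

We state the characterization first. Sections~\ref{sec:suff} and~\ref{sec:nec} prove its two directions, and Section~\ref{sec:min} derives the minimum number of assortments.

\begin{theorem}\label{thm:id}
The following are equivalent for a family $\cS$ of $m$ assortments.
\begin{enumerate}
\item[(a)] Distinct positive chains have distinct complete panels on $\cS$.
\item[(b)] $\cS$ is covering and separating.
\item[(c)] Distinct nondegenerate chains have distinct collections $\{J_{S,T}\}_{S,T\in\cS}$.
\end{enumerate}
Under (b), a nondegenerate chain can be computed from $\{J_{S,T}\}$ in time polynomial in $n$ and $m$.
\end{theorem}

The implication (c)$\Rightarrow$(a) is immediate.

\subsection{Recovery from Two Transactions}\label{sec:suff}
Add a source state $\star$, which is never offered or re-entered and has transition law $\lambda$. Let $V=[n]\cup\{\star\}$, and write $\Pr_i$ for the law of the walk started at $i\in V$. Define
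\[
H_T(i,k)=\Pr\nolimits_i[X_T=k],\qquad \Phi(i,j)=\Pr\nolimits_i[\text{the walk visits }j]\quad(j\in[n]).
\]
The matrix $\Phi\in\R^{V\times[n]}$ consists of an $n\times n$ block $\Phi^\circ$ with unit diagonal and the source row $\varphi=\lambda^\circ\Phi^\circ$. Note that $\varphi_j=\pi(j,\{j\})$ and $H_T(\star,\cdot)=\pi(\cdot,T)$.

\begin{lemma}\label{lem:ident}
Every nondegenerate chain satisfies
\begin{align}
J_{S,T}(i,k)&=\pi(i,S\cup T)\,H_T(i,k) &&\text{for } i\in S\setminus T,\ k\in(S\cap T)_+,\label{eq:J}\\
\Phi(i,j)&=\sum_{k\in T}H_T(i,k)\,\Phi(k,j) &&\text{for } i\in V\setminus T,\ j\in T.\label{eq:H}
\end{align}
Moreover, $\Phi^\circ$ is invertible. For $Y=(\Phi^\circ)^{-1}$ and $G=(I-\rho^\circ)^{-1}$,
\begin{equation}\label{eq:Y}
Y=\mathrm{diag}(G_{11},\dots,G_{nn})(I-\rho^\circ),\qquad \rho_{ij}=-Y_{ij}/Y_{ii}\ \ (i\ne j),\qquad \lambda^\circ=\varphi Y.
\end{equation}
\end{lemma}

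\begin{proof}
Equation \eqref{eq:J} is a case of the product formula of \cite{ABL26}. To verify it, suppose $X_S=i$ and $X_T=k$. The walk first enters $T_+$ at a state of $S_+$, so this cannot happen before its first visit to $i$. Hence $X_{S\cup T}=i$. Conversely, if $X_{S\cup T}=i$, then $X_S=i$ and the walk reaches $i$ before $T_+$. The strong Markov property at that time gives \eqref{eq:J}.

A walk cannot visit $j\in T$ before entering $T_+$, which gives \eqref{eq:H}. Finally, $G_{ij}$ is the expected number of visits to $j$ from $i$, so $G_{ij}=\Phi(i,j)G_{jj}$. Inverting this identity and using $\rho_{ii}=0$ gives \eqref{eq:Y}.
\end{proof}

Let $\cS$ be covering. For distinct products $i,k$, fix $S(i,k)\in\cS$ containing both. Call $(i,j)\in V\times[n]$ \emph{separated} if some member of $\cS$ contains $j$ but not $i$, and fix such a member $T(i,j)$. Every pair $(\star,j)$ is separated, and no pair $(j,j)$ is.

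For $j\in[n]$, define $Q_j\in\R^{V\times V}$ by $Q_j(i,k)=H_{T(i,j)}(i,k)$ if $(i,j)$ is separated and $k\in T(i,j)$. All other entries are zero. Let $\cB$ be the linear operator on $\R^{V\times[n]}$ that multiplies column $j$ by $Q_j$. Then \eqref{eq:H} gives
\begin{equation}\label{eq:fix}
\Phi=I+\cB\Phi+U.
\end{equation}
Here $I$ is the identity matrix with a zero source row appended. The matrix $U$ equals $\Phi$ on the unseparated pairs $(i,j)$ with $i\ne j$ and is zero elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:id}, (b)$\Rightarrow$(c)]
Fix $T\in\cS$ and $i\in[n]\setminus T$. For $k\in T$, equation \eqref{eq:J} gives
\begin{equation}\label{eq:odds}
\frac{H_T(i,k)}{H_T(i,0)}=\frac{J_{S(i,k),T}(i,k)}{J_{S(i,k),T}(i,0)},
\end{equation}
where the denominator on the right is at least $\lambda_i\rho_{i0}>0$. Since $H_T(i,\cdot)$ sums to one, these ratios determine it. The row $H_T(\star,\cdot)$ is a marginal of $J$. Hence every $Q_j$ is known.

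The product rows of $Q_j$ sum to at most $1-\min_i\rho_{i0}$, and its source column is zero. So $I-Q_j$ is invertible. As $\cS$ is separating, $U=0$, and \eqref{eq:fix} determines $\Phi$ through $n$ linear systems. Equation \eqref{eq:Y} then gives the parameters.
\end{proof}

Identification survives a simple form of inconsistent behavior. Suppose a customer keeps her walk for the second transaction with an unknown probability $\beta>0$ and otherwise draws a new one. The observed law is $\beta J_{S,T}(i,k)+(1-\beta)\pi(i,S)\pi(k,T)$, whose marginals give $\pi$. For $i\in S\ne[n]$, its value at $T=S$ and $k=0$ is $(1-\beta)\pi(i,S)\pi(0,S)$. This determines $\beta$, and then $J$.

\subsection{Necessity of the Two Conditions}\label{sec:nec}

\begin{proof}[Proof of Theorem~\ref{thm:id}, (a)$\Rightarrow$(b)]
Suppose that $i\neq j$ and every member of $\cS$ containing $j$ also contains $i$. Take any positive chain. Whenever its walk steps from $i$ to $j$, erase that visit to $j$ independently with probability $1/2$. Then merge consecutive visits to $i$. The result is the walk of a positive chain in which only row $i$ has changed:
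\[
\rho'_{ij}\propto\tfrac12\rho_{ij},\qquad \rho'_{ik}\propto\rho_{ik}+\tfrac12\rho_{ij}\rho_{jk}\quad(k\ne i,j).
\]
The chains differ because $\rho'_{ij}/\rho'_{i0}<\rho_{ij}/\rho_{i0}$. An erased visit follows a visit to $i$, so it is never the first entry into $S_+$ for $S\in\cS$. The complete panels therefore coincide.

Next suppose that products $1$ and $2$ never appear together. Set $\lambda_1=\rho_{k1}=1/2$ and $\lambda_2=\rho_{k2}=1/4$ for $k\ge3$. Set $\rho_{12}=2/3$ and $\rho_{21}=1/3$. In $\lambda$ and in each row of $\rho$, spread the remaining mass uniformly over the remaining entries, excluding self-loops. This chain is positive.

Consider a maximal run of the walk inside $\{1,2\}$. It starts at $1$ with probability $2/3$. The set of states it visits is thus $\{1\}$, $\{2\}$, or $\{1,2\}$, with probabilities $\frac23\cdot\frac13$, $\frac13\cdot\frac23$, and $\frac59$. This set is independent of the states before and after the run. Replace each run by its set of states. The law of the resulting sequence is unchanged when labels $1$ and $2$ are exchanged. The sequence also determines $X_S$ whenever $\{1,2\}\not\subseteq S$. Exchanging the labels therefore gives a different positive chain with the same complete panel.
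\end{proof}

The family $\{\{1\},\{2\}\}$ in the example of \cite{ABL26} is not covering. Recovery succeeds there because of the particular ground truth, which has no substitution between the two products.

\subsection{The Minimum Number of Assortments}\label{sec:min}

\begin{corollary}\label{cor:min}
The minimum number of assortments that identify all positive chains from panel data is
\[
m^*(n)=\min\Big\{m:\binom{m}{\lfloor m/2\rfloor+1}\ge n\Big\}=\log_2n+\tfrac12\log_2\log_2n+O(1).
\]
With anonymous data, identification requires $\sum_{S\in\cS}|S|\ge n^2$, and the minimum number is $n+1$.
\end{corollary}

\begin{proof}
Give each product the set of assortments that contain it. Condition (b) says that these $n$ subsets of an $m$-set pairwise intersect and that none contains another. By Milner's theorem \cite{Mil68}, such a collection has at most $\binom{m}{\lfloor m/2\rfloor+1}$ members. The subsets of size $\lfloor m/2\rfloor+1$ attain this bound, which is $\Theta(2^m/\sqrt m)$.

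Positive chains form an open subset of $\R^{n^2}$, and anonymous data map it continuously into a space of dimension $\sum_S|S|$. By invariance of domain, injectivity requires $\sum_S|S|\ge n^2$. At most $n$ distinct assortments have total size at most $n+(n-1)^2<n^2$. The sets $[n]$ and $[n]\setminus\{i\}$, $i\in[n]$, suffice \cite{BGG16}.
\end{proof}

\begin{example}
The experiments of \cite{ABL26} have ten products and assortments of size at most six. Under this size limit, anonymous data need at least $17$ assortments. Panel data need only five:
\[
\{1,2,3,4,5,6\},\ \{1,2,3,7,8,9\},\ \{1,4,5,7,8,10\},\ \{2,4,6,7,9,10\},\ \{3,5,6,8,9,10\}.
\]
\end{example}

\section{Markov Chain Model Estimation from Two Transactions}\label{sec:est}

We now observe $C$ customers. Each faces two assortments drawn independently and uniformly from $\cS$. Section~\ref{sec:guar} states the guarantee, Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:ana} analyzes it.

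\subsection{The Guarantee}\label{sec:guar}
We treat both error measures together. Throughout, $(d,D)$ is either $(\dpop,n)$ or $(\dlist,n^2)$. For a covering family, let
\[
\omega=\sum_{i,j\in[n]}\lambda_iU(i,j)
\]
be the substitution mass on unseparated pairs. It is zero if $\cS$ is separating.

\begin{theorem}\label{thm:est}
There is an absolute constant $K$ such that the following holds. Let $\cS$ be a covering family of $m$ assortments, let $M\in\cM_n(\kappa)$, and let $\ep\in(0,1)$. Given $\kappa$, $\ep$, and the transactions of
\[
C\ge K\kappa^{25}m^7\log^5(\kappa/\ep)\cdot\frac{D}{\ep^2}
\]
customers, \pair{} outputs in time polynomial in $C$ a chain $\hat M$ with $\E\,d(\hat M,M)\le\ep+158\kappa^7\omega$.
\end{theorem}

We have not optimized the exponents of $\kappa$, $m$, or the logarithm.

\begin{corollary}\label{cor:rand}
There is a nonadaptive randomized design with $O(\log\min\{n,\kappa/\ep\})$ assortments for which $O(\kappa^{25}\log^{12}(\kappa/\ep)\,D/\ep^2)$ customers give $\E\,d(\hat M,M)\le\ep$ for every $M\in\cM_n(\kappa)$. The expectation includes the design.
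\end{corollary}

\begin{proof}
If $n\le\kappa/\ep$, use the family of Corollary~\ref{cor:min}. Otherwise, take $[n]$ and $q$ independent uniformly random subsets. A pair of distinct products is unseparated with probability $(3/4)^q$. A walk visits at most $\kappa$ products in expectation, so $\E\,\omega\le\kappa(3/4)^q$. Some $q=O(\log(\kappa/\ep))$ makes $158\kappa^7\E\,\omega\le\ep/2$. Apply Theorem~\ref{thm:est} with $\ep/2$.
\end{proof}

\begin{example}
Neither condition in \eqref{eq:class} can be dropped from Theorem~\ref{thm:est}. Let $n=3$ and let $\cS$ consist of the three pairs. Choices on $\cS$ depend only on the first two entries of a list. Sending all unspecified transition mass to $0$, consider
\begin{enumerate}
\item[(i)] $\lambda^\circ=(1-2\delta,\delta,\delta)$, $\rho_{12}=1/2$, and $\rho_{23}\in\{0,1/2\}$;
\item[(ii)] $\lambda^\circ=(\frac13,\frac13,\frac13)$, $\rho_{12}=\rho_{21}=1-\delta$, and $\rho_{13}=\rho_{23}\in\{0,\delta/2\}$.
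\end{enumerate}
With $\kappa=3$, case (i) satisfies the first condition and case (ii) the second. In each case, the two complete panels are $O(\delta)$ apart, while $\pi(3,\{3\})$ differs by at least $1/4$.
\end{example}

\subsection{The Algorithm \pair}\label{sec:alg}

With only $O(n)$ customers, the rows of $H_T$ cannot be estimated accurately in $\ell_1$. We can still estimate their averages against vectors that are independent of the data. We therefore solve \eqref{eq:fix} by iteration, with a fresh batch of customers in each round. The use of fresh batches is borrowed from phased value iteration \cite{KS99}, and $\Phi$ is a rescaling of the successor representation \cite{Day93}. A convex program then turns the estimate of $\Phi$ into a chain.

For nonnegative row weights $v$, define
\[
\|A\|_{v,\square}=\max_{h\in[-1,1]^n}\sum_iv_i|(Ah)_i|,\qquad \|A\|_{v,1}=\sum_{i,j}v_i|A_{ij}|.
\]
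We write $\|A\|_v$ for the first when $d=\dpop$ and for the second when $d=\dlist$. Let
\[
\cY=\Big\{Y'\in\R^{n\times n}:\ 1\le Y'_{ii}\le\kappa,\ \ Y'_{ij}\le0\ (j\ne i),\ \ \sum_jY'_{ij}\ge Y'_{ii}/\kappa\ \text{ for all } i\Big\}.
\]
Since $1\le G_{ii}\le\kappa$, the true matrix $Y$ lies in $\cY$. Set $L=1+\lceil\kappa\ln(400\kappa^7/\ep)\rceil$.

\begin{description}
\item[Step 1 (Batching):] Draw $C'\sim\mathrm{Poisson}(C/2)$. If $C'>C$, output any chain. Otherwise, assign each of the first $C'$ customers to one of $L$ batches uniformly at random. Let $N^t_{S,T}(i,k)$ count the customers in batch $t$ who faced $(S,T)$ and chose $(i,k)$.

\item[Step 2 (Ratios):] For each batch $t$, each $T\in\cS$, and each $i\in[n]\setminus T$, let $\hat H^t_T(i,\cdot)$ be the distribution on $T_+$ with
\[
\frac{\hat H^t_T(i,k)}{\hat H^t_T(i,0)}=\frac{N^t_{S(i,k),T}(i,k)}{\max\{1,N^t_{S(i,k),T}(i,0)\}}\qquad(k\in T).
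\]
Let $\hat H^t_T(\star,\cdot)$ be the distribution on $T_+$ proportional to $N^t_{T,T}(k,k)$, or the point mass at $0$ if these counts all vanish. Define $\hat\cB_t$ as $\cB$ with $H$ replaced by $\hat H^t$.

\item[Step 3 (Iteration):] Set $\hat\Phi_0=0$. For $t=1,\dots,L$, compute $\Psi_t=I+\hat\cB_t\hat\Phi_{t-1}$. Obtain $\hat\Phi_t$ by scaling each row of $\Psi_t$ whose sum exceeds $\kappa$ down to sum $\kappa$. Let $\hat\Phi^\circ$ and $\hat\varphi$ be the product block and the source row of $\hat\Phi_L$.

\item[Step 4 (Inversion):] Find $\hat Y\in\cY$ with
\begin{equation}\label{eq:prog}
\|\hat\Phi^\circ\hat Y-I\|_{\hat\varphi}\le2\min_{Y'\in\cY}\|\hat\Phi^\circ Y'-I\|_{\hat\varphi}+1/C .
\end{equation}
Set $\hat\rho_{ij}=-\hat Y_{ij}/\hat Y_{ii}$ for $i\ne j$. Let $\hat\lambda^\circ$ be an $\ell_1$-nearest point to $\hat\varphi\hat Y$ in $\{x\ge0:\sum_ix_i\le1\}$. Assign all remaining probability to $0$.
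\end{description}

For $\|\cdot\|_{v,1}$, finding $\hat Y$ is a linear program. For $\|\cdot\|_{v,\square}$, replace the norm by its semidefinite relaxation, which is within a factor less than $2$ by Grothendieck's inequality \cite{AN06}. The dual of the relaxation has a constraint that is affine in the matrix argument. Minimizing over $\cY$ is thus one semidefinite program, which we solve to additive error $1/C$. Hence all steps take polynomial time.

\subsection{Analysis}\label{sec:ana}

We analyze the algorithm as if $C'$ customers were always available. This changes the expected error by at most $\Pr[C'>C]\le e^{-C/6}$. The counts $N^t_{S,T}(i,k)$ are then independent Poisson variables with means $\nu J_{S,T}(i,k)$, where $\nu=C/(2Lm^2)$.

Put $w_i=\lambda_i$ for $i\in[n]$ and $w_\star=1$, so that $\sum_iw_i\le2$. Write $|B|$ for the entrywise absolute value of $B$ and $\|B\|_\infty$ for the largest row sum of $|B|$. Condition \eqref{eq:class} gives $\|\Phi\|_\infty\le\kappa$ and $\lambda^\circ\le\varphi\le\kappa\lambda^\circ$. Both norms are monotone in $v$ and satisfy
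\begin{align}
&\|A\|_{v,\square}\le\|A\|_v\le\|A\|_{v,1}, && \big|\|A\|_v-\|A\|_{v'}\big|\le\|v-v'\|_1\|A\|_\infty,\label{eq:n1}\\
&\|AB\|_v\le\|A\|_v\|B\|_\infty, && \|BA\|_v\le\|A\|_{v|B|},\label{eq:n2}\\
&\|vA\|_1\le\|A\|_v, && \textstyle\sum_iv_i|A_{ii}|\le\|A\|_v.\label{eq:n3}
\end{align}
For the last inequality, take uniformly random signs $h$ and use $\E|(Ah)_i|\ge|\E\,h_i(Ah)_i|=|A_{ii}|$. The others follow from the definitions and the triangle inequality.

\subsubsection{The Ratio Step}
A \emph{cell} is a pair $(T,i)$ with $T\in\cS$ and $i\in V\setminus T$. Different cells and different batches use disjoint sets of counts, so the rows $\hat H^t_T(i,\cdot)$ are mutually independent.

\begin{lemma}\label{lem:row}
Fix a batch $t$, a cell $(T,i)$, and $x\in[-1,1]^T$. Let $\zeta=\big|\sum_{k\in T}(\hat H^t_T-H_T)(i,k)\,x_k\big|$ and
\[
W=\frac{\nu w_i\zeta^2}{48(m+\kappa)^2}.
\]
Then $\E\,e^{W/2}\le7m$.
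\end{lemma}

\begin{proof}
We use Bernstein's inequality in the following form. If $N_k$ are independent Poisson variables with total mean at most $p$, and $|y_k|\le1$, then $\Pr[|\sum_ky_k(N_k-\E N_k)|>\delta p]\le2e^{-p\delta^2/3}$ for $0<\delta\le1$. We claim that
\begin{equation}\label{eq:tail}
\Pr[\zeta>4(m+\kappa)\delta]\le6m\,e^{-\nu w_i\delta^2/3}\qquad\forall\delta>0.
\end{equation}
As $\zeta\le2$, we may assume $\delta\le1/(2\kappa)$. Abbreviate $H=H_T(i,\cdot)$ and $\hat H=\hat H^t_T(i,\cdot)$, and put $x_0=0$.

First let $i\in[n]$. Partition $T$ into the nonempty blocks $B_S=\{k\in T:S(i,k)=S\}$, and let $p_S=\nu\pi(i,S\cup T)\ge\nu w_i$. For $y\in\{x,\mathbf 1\}$, set
\[
a_S(y)=\frac1{p_S}\sum_{k\in B_S}N^t_{S,T}(i,k)\,y_k,\qquad z_S=\frac{N^t_{S,T}(i,0)}{p_S}.
\]
By \eqref{eq:J}, their means are $\bar a_S(y)=\sum_{k\in B_S}H(k)y_k$ and $H(0)\ge1/\kappa$. Except with the probability in \eqref{eq:tail}, all these at most $3m$ variables are within $\delta$ of their means. In that case $z_S\ge H(0)/2>0$, and
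\[
\Big|\frac{H(0)\,a_S(y)}{z_S}-\bar a_S(y)\Big|\le\frac{H(0)\,\delta}{z_S}+\frac{|\bar a_S(y)|\,\delta}{z_S}\le2\delta+2\kappa\delta H(B_S).
\]
Step 2 gives $\hat Hx=\alpha/\gamma$, where
\[
\alpha=\sum_S\frac{H(0)\,a_S(x)}{z_S},\qquad \gamma=H(0)+\sum_S\frac{H(0)\,a_S(\mathbf 1)}{z_S}.
\]
Summing over blocks bounds both $|\alpha-Hx|$ and $|\gamma-1|$ by $2(m+\kappa)\delta$. Since $|\hat Hx|\le1$, we get $\zeta\le|1-\gamma|+|\alpha-Hx|\le4(m+\kappa)\delta$.

For $i=\star$, use $\alpha=\sum_kN^t_{T,T}(k,k)x_k/\nu$ and $\gamma=\sum_kN^t_{T,T}(k,k)/\nu$. These are within $\delta$ of $Hx$ and $1$ except with probability $4e^{-\nu\delta^2/3}$, and the same last step applies.

This proves \eqref{eq:tail}, which says that $\Pr[W>s]\le6me^{-s}$. Integrating gives $\E\,e^{W/2}\le1+6m$.
\end{proof}

\subsubsection{The Iteration Step}

\begin{lemma}\label{lem:occ}
For all $j\in[n]$, $k\in V$, and $r\ge0$, we have $\sum_iw_iQ_j^r(i,k)\le2\kappa w_k$. Moreover, for every $A\in\R^{V\times[n]}$,
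\[
\|\cB^rA\|_{w,1}\le2\kappa\|A\|_{w,1},\qquad
\Big\|\sum_{r\ge0}\cB^rU\Big\|_{w,1}\le2\kappa\omega,\qquad
\|\cB^L\Phi\|_{w,1}\le2\kappa e^{-(L-1)/\kappa}.
\]
\end{lemma}

\begin{proof}
A step of $Q_j$ from $i$ follows the customer's walk until it enters $T(i,j)_+$. Hence $Q_j$ observes the walk at strictly increasing stopping times, and $Q_j^r(i,k)\le\Pr_i[\text{the walk visits }k]$. The $w$-weighted sum of the right side is $2\varphi_k\le2\kappa w_k$ for $k\in[n]$, and it is $1$ for $k=\star$. This proves the first claim and the bound on $\cB^rA$.

If $U(k,j)\ne0$, then row $k$ of $Q_j$ is zero, so $k$ is observed at most once. Thus $\sum_rQ_j^r(i,k)\le\Phi(i,k)$, which gives the bound on $\sum_r\cB^rU$.

Finally, $(\cB^L\Phi)(i,j)$ is at most the probability that the walk from $i$ is at $j$ at some time $s\ge L$. Summing over $j$ gives at most $\sum_{s\ge L}(1-1/\kappa)^{s-1}\le\kappa e^{-(L-1)/\kappa}$.
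\end{proof}

Let $\Delta_t=(\hat\cB_t-\cB)\hat\Phi_{t-1}$ be the noise introduced in round $t$. The next lemma is where the rate becomes linear in $n$. Since $\cB$ acts differently on different columns, we bound the propagated noise directly.

\begin{lemma}\label{lem:noise}
For all $t\in[L]$ and $r\ge0$, we have $\E\|\cB^r\Delta_t\|_w\le\xi$, where $\xi=O\big(\kappa^3m^{7/2}\sqrt{LD/C}\big)$.
\end{lemma}

\begin{proof}
We can write $\|A\|_w=\max_{Z\in\cZ}\sum_{i,j}w_iZ_{ij}A_{ij}$. Here $\cZ$ is the set of rank-one sign matrices when $D=n$, and of all sign matrices when $D=n^2$. In both cases $\ln|\cZ|\le2D$.

Condition on the batches before $t$, and fix $Z\in\cZ$. Let $b(k,j)=\sum_iw_iZ_{ij}Q_j^r(i,k)$, so that $|b(k,j)|\le2\kappa w_k$ by Lemma~\ref{lem:occ}. For each cell $(T,k)$, define
\[
x^{T,k}_\ell=\frac1{2\kappa^2w_k}\sum_{j:\,T(k,j)=T}b(k,j)\,\hat\Phi_{t-1}(\ell,j)\qquad(\ell\in T).
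\]
This vector does not depend on batch $t$. It lies in $[-1,1]^T$ because $\|\hat\Phi_{t-1}\|_\infty\le\kappa$. Let $\zeta_{T,k}$ and $W_{T,k}$ be the corresponding variables of Lemma~\ref{lem:row}, and let $W_Z=\sum_{(T,k)}W_{T,k}$. Group the terms by cell and apply Cauchy--Schwarz, using $\sum_{(T,k)}w_k\le2m$:
\[
\sum_{i,j}w_iZ_{ij}(\cB^r\Delta_t)(i,j)=\sum_{k,j}b(k,j)\Delta_t(k,j)
\le2\kappa^2\sum_{(T,k)}w_k\zeta_{T,k}
\le2\kappa^2(m+\kappa)\sqrt{\frac{96\,m\,W_Z}{\nu}} .
\]
There are at most $2mn$ cells, and their rows are independent. Hence $\E\,e^{W_Z/2}\le(7m)^{2mn}$. By Jensen's inequality,
\[
\E\max_ZW_Z\le2\ln\sum_Z\E\,e^{W_Z/2}\le4D+4mn\ln(7m)=O(m^2D).
\]
The lemma follows from the concavity of the square root and $\nu=C/(2Lm^2)$.
\end{proof}

\begin{lemma}\label{lem:iter}
$\E\|\hat\Phi_L-\Phi\|_w\le3\kappa L^2\xi+2\kappa\omega+2\kappa e^{-(L-1)/\kappa}$.
\end{lemma}

\begin{proof}
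Let $\Phi_t=\sum_{r<t}\cB^rI$. Iterating \eqref{eq:fix} gives
\begin{equation}\label{eq:bias}
\Phi-\Phi_t=\sum_{r<t}\cB^rU+\cB^t\Phi\ge0 .
\end{equation}
Let $R_t=\Psi_t-\hat\Phi_t\ge0$ be the mass removed by scaling, and let $E_t=\sum_{s\le t}\cB^{t-s}\Delta_s$. Since $\hat\Phi_t=I+\cB\hat\Phi_{t-1}+\Delta_t-R_t$, induction gives
\begin{equation}\label{eq:unroll}
\hat\Phi_t=\Phi_t+E_t-\sum_{s\le t}\cB^{t-s}R_s .
\end{equation}
The operator $\cB$ preserves nonnegativity, so $\Psi_t=\hat\Phi_t+R_t\le\Phi+E_t$ entrywise. The rows of $\Phi$ sum to at most $\kappa$. The mass removed from row $i$ is therefore at most $|(E_t\mathbf 1)_i|$, and
\[
\|R_t\|_{w,1}\le\|E_t\|_{w,\square}\le\|E_t\|_w .
\]
Lemma~\ref{lem:noise} gives $\E\|E_t\|_w\le L\xi$. By \eqref{eq:unroll} and Lemma~\ref{lem:occ}, $\E\|\hat\Phi_L-\Phi_L\|_w\le L\xi+2\kappa L^2\xi$. Applying Lemma~\ref{lem:occ} to \eqref{eq:bias} with $t=L$ finishes the proof.
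\end{proof}

\subsubsection{The Inversion Step}
Below, $\|\cdot\|_\lambda$ uses the row weights $\lambda^\circ$.

\begin{lemma}\label{lem:inv}
Let $\eta=\|\hat\Phi_L-\Phi\|_w+1/C$. Then $\|\hat\rho^\circ-\rho^\circ\|_\lambda\le45\kappa^4\eta$ and $\|\hat\lambda^\circ-\lambda^\circ\|_1\le34\kappa^2\eta$.
\end{lemma}

\begin{proof}
Both $\|\hat\Phi^\circ-\Phi^\circ\|_\lambda$ and $\|\hat\varphi-\varphi\|_1$ are at most $\eta_0=\eta-1/C$. For $Y'\in\cY$, put $A(Y')=\hat\Phi^\circ Y'-I$. We have $\|Y'\|_\infty\le2\kappa$ and $\|A(Y')\|_\infty\le3\kappa^2$. By \eqref{eq:n1} and $\lambda^\circ\le\varphi\le\kappa\lambda^\circ$,
\[
\|A(Y')\|_\lambda-3\kappa^2\eta_0\le\|A(Y')\|_{\hat\varphi}\le\kappa\|A(Y')\|_\lambda+3\kappa^2\eta_0 .
\]
Since $A(Y)=(\hat\Phi^\circ-\Phi^\circ)Y$, we have $\|A(Y)\|_\lambda\le2\kappa\eta_0$, and so $\|A(Y)\|_{\hat\varphi}\le5\kappa^2\eta_0$. Now \eqref{eq:prog} gives $\|A(\hat Y)\|_\lambda\le13\kappa^2\eta$. Hence $F=\Phi^\circ\hat Y-I$ satisfies $\|F\|_\lambda\le15\kappa^2\eta$.

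Observe that $\hat Y-Y=YF$. The first two states of a walk are distinct, so $\lambda^\circ+\lambda^\circ\rho^\circ\le\varphi$. By \eqref{eq:Y}, this gives $\lambda^\circ|Y|\le\kappa\varphi\le\kappa^2\lambda^\circ$. Thus $\|\hat Y-Y\|_\lambda\le15\kappa^4\eta$ by \eqref{eq:n2}. Let $\Gamma$ and $\hat\Gamma$ be the diagonal parts of $Y$ and $\hat Y$. Then
\[
\rho^\circ-\hat\rho^\circ=\hat\Gamma^{-1}\big[(\hat Y-Y)-(\hat\Gamma-\Gamma)(I-\rho^\circ)\big].
\]
Since $\hat\Gamma_{ii}\ge1$, inequalities \eqref{eq:n2} and \eqref{eq:n3} bound its norm by $3\|\hat Y-Y\|_\lambda$.

Finally, $\hat\varphi\hat Y-\lambda^\circ=(\hat\varphi-\varphi)\hat Y+\lambda^\circ F$ has $\ell_1$ norm at most $2\kappa\eta+15\kappa^2\eta\le17\kappa^2\eta$. Passing to a nearest feasible point at most doubles this distance.
\end{proof}

\begin{lemma}\label{lem:pert}
$d(\hat M,M)\le\|\hat\lambda^\circ-\lambda^\circ\|_1+\kappa^2\|\hat\rho^\circ-\rho^\circ\|_\lambda$.
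\end{lemma}

\begin{proof}
Under $M$, the expected number of visits to product $i$ is $g_i=\varphi_iG_{ii}\le\kappa^2\lambda_i$.

For $\dlist$, couple the two walks maximally at each step until they differ. They ever differ with probability at most $\TV(\hat\lambda,\lambda)+\sum_ig_i\TV(\hat\rho_{i\cdot},\rho_{i\cdot})$. Each of these total variation distances is at most the $\ell_1$ distance on the product coordinates.

For $\dpop$, it suffices to compare the probabilities of the events $\{X_S\in S'\}$ for $S'\subseteq S\subseteq[n]$. Let $h_i\in[0,1]$ be the probability of this event for the walk of $\hat M$ started at product $i$, and put $h_0=0$. The event has probability $\hat\lambda^\circ h$ under $\hat M$, and $h_i=(\hat\rho^\circ h)_i$ for $i\notin S$. Sum the expected increments of $h$ along the walk of $M$ until it enters $S_+$. This gives
\[
\Pr\nolimits_M[X_S\in S']=\lambda^\circ h+\sum_{i\in[n]\setminus S}g_i^S\big((\rho^\circ-\hat\rho^\circ)h\big)_i ,
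\]
where $g_i^S\le g_i$ is the expected number of visits to $i$ before that time. The last sum has absolute value at most $\kappa^2\|\hat\rho^\circ-\rho^\circ\|_{\lambda,\square}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Lemmas~\ref{lem:inv} and~\ref{lem:pert} give $d(\hat M,M)\le79\kappa^6\eta$. By Lemma~\ref{lem:iter},
\[
\E\,d(\hat M,M)\le O\big(\kappa^{10}m^{7/2}L^{5/2}\sqrt{D/C}\big)+\frac{79\kappa^6}{C}+e^{-C/6}+158\kappa^7e^{-(L-1)/\kappa}+158\kappa^7\omega .
\]
The choice of $L$ makes the fourth term at most $\ep/2$. Since $L=O(\kappa\log(\kappa/\ep))$, the first three terms sum to at most $\ep/2$ when $K$ is large enough.
\end{proof}

\section{Conclusion}\label{sec:con}

Panel data identify all positive chains exactly when the assortments are covering and separating, and histories of length two are always enough. Under bounded substitution, such histories also attain, in polynomial time, nearly the sample complexity available from complete preference lists. Anonymous transactions are worse by a factor of order at least $n$.

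Our guarantees assume that the data come from an MC, and their dependence on $\kappa$ and $m$ is probably far from optimal. It remains open whether the EM algorithms of \cite{ABL26} attain the same rates. It is also open whether adaptively chosen pairs of assortments can give a nearly linear rate without condition \eqref{eq:class}.

\appendix

\section{Lower Bounds}\label{sec:lb}

Section~\ref{sec:hard} constructs a family of chains. Sections~\ref{sec:lbs} and~\ref{sec:lba} bound the numbers of customers and assortments. Throughout, $n\ge4$, and an estimator may output any distribution over preference lists.

\subsection{A Family of Hard Instances}\label{sec:hard}
Let $b=\lfloor n/4\rfloor$ and $a=n-2b$, so that $n/2\le a\le5b$. Split the products into a set $A$ of size $a$ and a set $B=\{j^+,j^-:j\in[b]\}$. For $\theta\in[-1,1]^{A\times[b]}$, define $M_\theta$ by $\lambda_0=1/2$, $\lambda_i=1/(2n)$ for $i\in[n]$, and
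\[
\rho_{i0}=\frac12,\quad \rho_{ij^\pm}=\frac{1\pm\theta_{ij}}{4b}\quad(i\in A),\qquad \rho_{k0}=1\quad(k\in B).
\]
An offered product of $A$ is chosen with probability $1/(2n)$. For an offered product $j^\pm$,
\begin{equation}\label{eq:hard}
\pi(j^\pm,S)=\frac1{2n}+\frac1{8bn}\sum_{i\in A\setminus S}(1\pm\theta_{ij}).
\end{equation}
Hence $M_\theta\in\cM_n(4)$. The only lists whose probabilities depend on $\theta$ are $(i,j^\pm)$, with probability $(1\pm\theta_{ij})/(8bn)$. Write $M_u$ for the chain with $\theta_{ij}=u_i$, where $u\in[-1,1]^A$. Then
\begin{equation}\label{eq:sep}
\dlist(M_\theta,M_{\theta'})=\frac{\sum_{i,j}|\theta_{ij}-\theta'_{ij}|}{8bn},\qquad \dpop(M_u,M_{u'})\ge\frac{\|u-u'\|_1}{16n}.
\end{equation}
For the second bound, offer $B\cup\{i:u_i\le u'_i\}$. The probabilities of choosing some $j^+$ differ by $\sum_i\max\{u_i-u'_i,0\}/(8n)$. Exchange $u$ and $u'$, and take the larger difference.

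\subsection{The Number of Customers}\label{sec:lbs}

\begin{theorem}\label{thm:lbs}
Let $\ep\le1/512$, and let $(d,D)$ be $(\dpop,n)$ or $(\dlist,n^2)$. Suppose an estimator using $C$ customers has expected error at most $\ep$ on every chain in $\cM_n(4)$.
\begin{enumerate}
\item[(a)] If it observes entire preference lists, then $C=\Omega(D/\ep^2)$.
\item[(b)] If it observes one choice per customer, then $C=\Omega(nD/\ep^2)$, even if it selects arbitrary assortments adaptively.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Assouad's method \cite{Tsy09}. Let $\delta=256\ep\le1/2$. Take $u\in\{\pm\delta\}^A$ for $\dpop$, and $\theta\in\{\pm\delta\}^{A\times[b]}$ for $\dlist$. By \eqref{eq:sep}, the distance between two instances is at least $\delta/16$ times the fraction of signs on which they differ. Flipping one sign changes $r$ entries in one row of $\theta$, where $r=b$ or $r=1$, respectively. In both cases $r\le n^2/D$.

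We bound the Kullback--Leibler (KL) divergence that a flip induces in one observation by the $\chi^2$ divergence. In (a), $2r$ list probabilities, each at least $1/(16bn)$, change by $\delta/(4bn)$. The divergence is $O(r\delta^2/n^2)=O(\delta^2/D)$.

In (b), fix any assortment. By \eqref{eq:hard}, at most $2r$ purchase probabilities, each at least $1/(2n)$, change by $\delta/(4bn)$. The no-purchase probability is at least $1/2$ and changes by at most $r\delta/(4bn)$. The divergence is at most
\[
(4rn+2r^2)\Big(\frac{\delta}{4bn}\Big)^2=O\Big(\frac{r\delta^2}{n^3}\Big)=O\Big(\frac{\delta^2}{nD}\Big).
\]

Suppose $C$ is below a sufficiently small constant times the claimed bound. By the chain rule, the transcripts of instances that differ in one sign have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior, every guess of the signs then errs on at least a quarter of them in expectation. Rounding an estimate to a nearest instance at most doubles its error. The expected error is thus at least $\frac12\cdot\frac\delta{16}\cdot\frac14=2\ep$, a contradiction.
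\end{proof}

\subsection{The Number of Assortments}\label{sec:lba}

\begin{theorem}\label{thm:lba}
Let a family of at most $m$ assortments be chosen in advance, possibly at random, and allow unlimited data on it.
\begin{enumerate}
\item[(a)] With anonymous data and $m\le n/4$, every estimator has $\E\,\dpop\ge1/12800$ on some chain in $\cM_n(4)$.
\item[(b)] With the complete panel, every estimator has $\E\,\dpop\ge(2^{-m}-1/n)/24$ on some chain in $\cM_n(4)$. Hence error $\ep$ requires $m\ge\log_2\min\{n,1/\ep\}-5$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we use a prior that does not depend on the family. We may therefore fix the family and the estimator's randomness.

(a) Draw $u$ uniformly from $[-1,1]^A$. By \eqref{eq:hard}, the data of $M_u$ are a function of $\Lambda u$ for some $r\times a$ matrix $\Lambda$ of rank $r\le m\le a/2$. Multiply $\Lambda$ by the inverse of an $r\times r$ submatrix with largest absolute determinant, and reorder the coordinates. Now the first $r$ columns form the identity, and all $r\times r$ minors have absolute value at most $1$.

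The map $u\mapsto(\Lambda u,u_{r+1},\dots,u_a)$ preserves volume. The volume of the zonotope $\Lambda[-1,1]^a$ is $2^r$ times the sum of the absolute values of these minors, and so is at most $2^{r+a}$. An $\ell_1$ ball of radius $a/100$ in dimension $q=a-r\ge a/2$ has volume $(a/50)^q/q!\le0.11^q$. By Fubini's theorem, every function $\hat u$ of $\Lambda u$ satisfies
\[
\Pr\big[\|u-\hat u\|_1\le a/100\big]\le2^{-a}\cdot2^{r+a}\cdot0.11^{a-r}\le0.22^{a/2}\le\tfrac12 .
\]
Thus $\E\|u-\hat u\|_1\ge n/400$. Round the estimate to a nearest $M_{\hat u}$ and apply \eqref{eq:sep}. This gives $\E\,\dpop\ge1/(2\cdot16\cdot400)$.

(b) Draw $\lfloor n/2\rfloor$ disjoint ordered pairs $(i,i')$ of products uniformly at random, and an independent fair bit $\sigma_i$ for each. Let $\lambda$ be uniform on $[n]$, let $\rho_{ii'}=\sigma_i/2$, and send all other transition mass to $0$. This chain lies in $\cM_n(4)$. Reveal the pairs to the estimator.

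The family divides the products into at most $2^m$ classes according to the assortments that contain them. By convexity, a random pair lies within one class with probability at least $2^{-m}-1/n$. For such a pair, a visit to $i'$ after $i$ never determines a choice. The complete panel therefore does not depend on $\sigma_i$.

Let $S$ consist of the second members of all pairs, so that $\pi(i',S)=1/n+\sigma_i/(2n)$. Each pair within one class contributes at least $1/(4n)$ to the expected $\ell_1$ error on $S$. There are at least $n/3$ pairs, and total variation is half the $\ell_1$ distance. The bound follows.
\end{proof}

\end{document}
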